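# Lower Bounds for Lifted Formulations of Kantorovich Balls in Two-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of Chen, Sun and Xu for two-stage distributionally robust optimization (DRO) projects onto the ambiguity set at every iteration. They describe a Kantorovich ball on $N$ scenarios by $N^2$ transport variables. We show that this description cannot in general be reduced to nearly linear size. We take the Euclidean distance, the uniform nominal distribution and any positive radius up to $1/30$. For large $N$, we construct scenario sets in the unit ball of $\mathbb R^l$ for which every lifted linear description needs $N^{6/5-o(1)}$ inequalities when $l=5$. The bound becomes $N^{3/2-\epsilon}$ in a fixed dimension depending on $\epsilon$, and $N^{3/2-o(1)}$ in dimension $O(\log^4N)$. The same bounds hold for exact descriptions by cones of bounded dimension, and for linear descriptions that approximate the radius within a factor $1+N^{-13}$. The proof also gives bipartite graphs on $n$ vertices whose stable set polytopes have extension complexity $n^{3/2-o(1)}$. Whether some Kantorovich balls need nearly $N^2$ inequalities is left open.

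**Key Words.** Distributionally robust optimization, Kantorovich ball, extension complexity, conic lift, stable set polytope

## 1 Introduction

This paper concerns the discretized two-stage DRO problem

$$\min_{x\in X}\ \max_{p\in\mathcal P_N(r)}\ \sum_{i=1}^Np_i\,[f_1(x,\xi_i)+v(x,\xi_i)],\tag{1.1}$$

where $f_1$ is the first stage cost, $v$ is the second stage optimal value and $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\mathbb R^l$ is the set of scenarios. The ambiguity set is the Kantorovich ball of radius $r$ around $p^0=(1/N,\dots,1/N)$:

$$\mathcal P_N(r):=\Big\{p\in\mathbb R^N:\ \exists\,\pi\in\mathbb R_+^{N\times N},\ \sum_j\pi_{ij}=p_i^0,\ \sum_i\pi_{ij}=p_j,\ \sum_{i,j}\pi_{ij}\|\xi_i-\xi_j\|\le r\Big\}.\tag{1.2}$$

The norm is Euclidean. We write $\rho_r(u):=\max_{p\in\mathcal P_N(r)}\langle p,u\rangle$ for the worst-case expectation of $u\in\mathbb R^N$.

Chen, Sun and Xu [4] solve (1.1) by alternating $N$ parallel scenario subproblems with one projection onto the ambiguity set. Their moment and $\chi^2$ ambiguity sets have conic descriptions of size linear in $N$, and the projection is then cheap. For (1.2), it takes about four fifths of the parallel running time at $N=120$; see [4, Table 2]. Zhang, Ahmed and Lan [17] replace it by a cheaper update, but still carry the matrix $\pi$. The ball itself has dimension only $N-1$. We ask whether other auxiliary variables could describe it at nearly linear cost.

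A *$b$-lift of size $s$* of a convex set $K$ represents $K$ as an affine image of

$$\{(x,y_1,\dots,y_s)\in\mathcal L:\ y_k\in C_k,\ k=1,\dots,s\},\tag{1.3}$$

where $\mathcal L$ is an affine subspace and the $C_k\subset\mathbb R^b$ are arbitrary convex cones. Let $\mathrm{xc}_b(K)$ be the least such $s$. Then $\mathrm{xc}_1$ is the usual extension complexity, which counts linear inequalities. The case $b=3$ covers exponential and power cones. It also covers second-order cones, since these split into three-dimensional ones.

Small lifts exist in two nearby settings. For the $\ell_1$-norm in fixed dimension, a network with $N(\log N)^{O(1)}$ edges reproduces all distances [9], and flows on it describe the ball exactly. For the Euclidean norm in fixed dimension, spanners [12] give linear-size descriptions at any fixed relative accuracy. In the opposite direction, the Birkhoff polytope needs quadratically many inequalities [7]. This does not settle our question, because a projection can be much simpler than the set of transport plans.

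The closest lower bound known to us is due to Aprile, Faenza, Fiorini, Huynh and Macchia [1]. They show that the stable set polytope of a bipartite graph on $n$ vertices has extension complexity $O(n^2/\log n)$, and that $\Omega(n\log n)$ is necessary for incidence graphs of projective planes. Polynomial lower bounds for networks that represent graphs without four-cycles go back to Nechiporuk [13], but a lift need not come from a network. Products of small cones have been studied for other convex sets in [6, 15]. A near-cubic bound for another polynomially liftable set, the spanning tree polytope, appeared recently in [18].

Our contributions are the following.

- For large $N$ and $0<r\le1/30$, we construct scenario sets in the unit ball with $\mathrm{xc}_b(\mathcal P_N(r))\ge N^\alpha/(b\ln N)^{80}$. Here $\alpha=6/5$ in dimension 5, and $\alpha=3/2-1/h$ in dimension $3h^4$ for each integer $3\le h\le\ln N$. Half of the scenarios may be chosen freely.

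- The bound also holds for the epigraph of $\rho_r$, which is the set that dual reformulations of (1.1) describe. For $b=1$, both bounds survive a relative error of $N^{-13}$ in the radius.

- These results follow from a theorem on locally sparse bipartite graphs. It raises the lower bound of [1] to $n^{3/2}/(\ln n)^{O(1)}$, for a different family of graphs.

The bounds are asymptotic, and we have not optimized the logarithmic factors. They concern the size of formulations, and do not bound the running time of specialized projection algorithms.

Section 2 proves the theorem on graphs. Section 3 transfers it to Kantorovich balls and discusses its sharpness. The graphs are constructed in the appendix.

## 2 A lower bound for locally sparse graphs

Throughout this section, $G$ is a bipartite graph with sides $A,B$, edge set $E$ and $n\ge2$ vertices. The neighbourhood of a vertex $v$ is denoted by $\Gamma(v)$. A set of vertices is *stable* if it contains no edge. For a stable set $I$ and an edge $ij$, let

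$$\chi_I(ij):=1-\mathbf 1[i\in I]-\mathbf 1[j\in I]\in\{0,1\}.$$

### 2.1 Preliminaries on lifts

For $w\in\mathbb R^E$, let $A(w)\subset A$ and $B(w)\subset B$ be the sets of endpoints of the edges on which $w$ is nonzero. We say that $w$ *avoids* $I$ if neither set meets $I$.

A family of subspaces $W_1,\dots,W_s\subset\mathbb R^E$ is *admissible* if, for every stable set $I$, there are vectors $w_k\in W_k$, each avoiding $I$, with

$$\Big\|\chi_I-\sum_kw_k\Big\|_\infty\le\frac1n.\tag{2.1}$$

Let $\sigma_b(G)$ be the least size of an admissible family of subspaces of dimension at most $b$. The coordinate axes show that $\sigma_b(G)\le|E|$.

The first lemma follows from the factorization argument of Yannakakis [16] and its conic and approximate versions [8, 3].

**Lemma 2.1 (From lifts to admissible families)** *Let $K$ be a convex set. Form a matrix by evaluating some affine functions that are nonnegative on $K$ at some points of $K$. Suppose that this matrix, or its transpose, is a positive multiple of $(\chi_I(e)+\epsilon)_{e,I}$.*

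*(i) If $\epsilon=0$, then $\sigma_b(G)\le\mathrm{xc}_b(K)+1$.*

*(ii) If $0\le\epsilon\le n^{-8}$, then $\sigma_1(G)\le\mathrm{xc}_1(K)+1$.*

**Proof.** Take a $b$-lift of size $s$ and denote the set (1.3) by $Y$. Replace $C_k$ by the convex cone generated by the $y_k$-components of the points of $Y$. This leaves $Y$ unchanged. A relative interior point of $Y$ now has $y_k\in\mathrm{ri}\,C_k$ for every $k$.

By conic duality under this Slater condition [14, Section 31], every affine function that is nonnegative on $Y$ agrees on $\mathcal L$ with some $c_0+\sum_k\langle c_k,y_k\rangle$, where $c_0\ge0$ and $c_k\in C_k^*$. Evaluating at preimages of the given points yields

$$\chi_I(e)+\epsilon=\sum_{k=0}^s\langle a_k(e),c_k(I)\rangle,\qquad a_k(e),c_k(I)\in\mathbb R^b,$$

with every summand nonnegative.

For (i), take $W_k=\{\langle a_k(\cdot),c\rangle:c\in\mathbb R^b\}$. Every summand vanishes wherever $\chi_I$ does, so it avoids $I$.

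For (ii), we may assume that $s+1\le|E|\le n^2/4$. Take absolute values of the scalars $a_k(e)$ and $c_k(I)$, discard zero terms, and rescale so that $\max_ea_k(e)=1$. Then $c_k(I)\le2$. Replace by zero every $a_k(e)$ and $c_k(I)$ that is at most $n^{-4}$. A product that remains positive exceeds $\epsilon$, so it occurs only where $\chi_I(e)=1$. The new sum differs from $\chi_I(e)$ by at most $\epsilon+2(s+1)n^{-4}\le1/n$. The spans of the new vectors $a_k$ therefore form an admissible family. ■

### 2.2 A normal form

**Assumption 2.1 (Local sparsity)** *There are integers $\Delta\ge2$ and $M\ge1$ such that: (a) any two distinct vertices have at most $\Delta$ common neighbours; (b) every set $X$ of at most $M$ vertices spans at most $\Delta|X|$ edges.*

This assumption is in force for the rest of the section. Fix $b\ge1$ and put

$$t:=\lceil360\,b\Delta^3\ln n\rceil,\qquad T:=\Delta b^2t^2.\tag{2.2}$$

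A set of vertices on one side is *thick* if it cannot be covered by $T$ or fewer neighbourhoods. An *arc* is a set of $t$ vertices on one side, no three of which have a common neighbour.

We distinguish five types of nonzero subspace $W$. Both conditions in a row must hold for every nonzero $w\in W$. The *centre* $z\in A$, the *axis* $y\in B$ and the vertex $j\in B$ depend only on $W$.

| Type | Location | Size |
|---|---|---|
| 0 | unrestricted | $B(w)$ is thick |
| 1 | $B(w)\subset\Gamma(z)$ | $\#B(w)>T$ and $A(w)$ is thick |
| 2 | $B(w)\subset\Gamma(z)$, $A(w)\subset\Gamma(y)$ | $\#B(w)>T$ and $\#A(w)>T$ |
| 3 | $B(w)\subset\Gamma(z)$, $A(w)=\{z\}$ | $\#B(w)>T$ |
| 4 | $B(w)=\{j\}$ | unrestricted |

**Lemma 2.2 (Normal form)** *There is an admissible family of at most $(1+bT)^4\sigma_b(G)$ subspaces of dimension at most $b$, each assigned one of the five types.*

**Proof.** Given a partition $E_0,\dots,E_m$ of $E$, we may replace a subspace $W$ by its coordinate projections onto the parts. This preserves admissibility, the dimension bound and all location conditions.

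Start from a smallest admissible family and label every subspace 0. We keep the location condition of each label true throughout. Suppose that a nonzero $w\in W$ violates the size condition of the label of $W$. Partition the support of $w$ into at most $T$ parts by an applicable rule below.

- If the label is 0, use a cover of $B(w)$ by neighbourhoods. The parts get label 1.
- If the label is 1 and $A(w)$ is not thick, use a cover of $A(w)$ by neighbourhoods. The parts get label 2.
- If the label is 2 and $|A(w)|\le T$, split by the endpoint in $A$. The parts get label 3, with that endpoint as centre.
- If the label is 1, 2 or 3 and $|B(w)|\le T$, split by the endpoint in $B$. The parts get label 4.

Call the projections of $W$ onto these parts its children. Replace $W$ by its projection onto the remaining edges, keeping its label. This projection annihilates $w$, so the dimension drops. Discard zero subspaces and repeat.

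Each subspace has at most $bT$ children in total, all with larger labels. The process therefore stops, having produced at most $(1+bT)^4$ subspaces from each original one. ■

**Lemma 2.3 (Small cores)** *Let $1\le\dim W\le b$.*

*(i) If $A(w)$ is thick for every nonzero $w\in W$, then there is a set $X\subset A$ with $|X|\le bt$ such that every such $A(w)\cap X$ contains an arc. The same holds for $B$.*

*(ii) If $|A(w)|>T$ for every nonzero $w\in W$, then there is a set $X\subset A$ with $|X|\le bt$ such that $|A(w)\cap X|\ge t$ for every such $w$.*

**Proof.** We choose disjoint sets $X_1,\dots,X_t$ of at most $b$ non-isolated vertices, each meeting $A(w)$ for every nonzero $w\in W$. Let $Y$ be the union of those already chosen, so that $|Y|<bt$.

For (i), forbid the vertices of $Y$ and all neighbours of any vertex adjacent to two members of $Y$. By Assumption 2.1(a), the forbidden set is covered by $|Y|+\Delta\binom{|Y|}2\le T$ neighbourhoods. Hence no nonzero $w\in W$ vanishes on all edges whose endpoint in $A$ is not forbidden. Since $\dim W\le b$, some set of at most $b$ of these edges has the same property. Their endpoints in $A$ form the next set.

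Given $w\ne0$, choose one vertex of $A(w)$ from each $X_k$. If three of them had a common neighbour, the last would have been forbidden. They thus form an arc in $X:=\bigcup_kX_k$. For (ii), repeat the construction with only $Y$ forbidden. ■

We call the set $X$ a *core* of $W$.

### 2.3 The lower bound

Suppose that a stable set $I$ contains exactly one neighbour $z$ of a vertex $j$. On the edges at $j$, the vector $\chi_I$ is then one except at $zj$. A few subspaces of type 4 cannot produce this pattern for many different $z$. We shall choose $I$ so that the other subspaces cannot help them.

**Theorem 2.1 (Size of admissible families)** *Let Assumption 2.1 hold, and suppose that $n_0$ vertices of $A$ have degree at least $M$. Then, with $t$ as in (2.2),*

$$\sigma_b(G)\ge\frac{n_0M-12\Delta n}{64\,\Delta^5b^{13}t^9}.\tag{2.3}$$

**Proof.** Suppose that (2.3) fails. Since $(1+bT)^4\le16\Delta^4b^{12}t^8$, Lemma 2.2 gives an admissible family in normal form whose size $s$ satisfies

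$$4\Delta bt\,s+12\Delta n<n_0M\le n^2.\tag{2.4}$$

Select $M$ edges at each of the $n_0$ vertices and call them *test edges*. We discard some of them in Steps 1 and 2, and obtain a contradiction from one that remains.

**Step 1. A closed set for each centre.** For $z\in A$, let $X_z$ consist of a core in $A$ of each subspace of type 1 or 2 with centre $z$, together with the axes of those of type 2. Each such subspace contributes at most $bt+1$ vertices.

If $2|X_z|>M$, discard all test edges at $z$. Otherwise, start from $X_z$ and repeatedly add a vertex having more than $2\Delta$ neighbours in the current set. Nothing is added if $X_z$ is empty. If it is nonempty, $|X_z|$ additions would produce $2|X_z|\le M$ vertices spanning more than $2\Delta|X_z|$ edges, contrary to Assumption 2.1(b). The process therefore ends at a set $\Lambda_z$ with

$$|\Lambda_z|\le2|X_z|\le M,\qquad|\Gamma(v)\cap\Lambda_z|\le2\Delta\quad\text{for all }v\notin\Lambda_z.\tag{2.5}$$

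Discard a test edge $zj$ unless

$$j\notin\Lambda_z\qquad\text{and}\qquad\Gamma(j)\cap\Lambda_z\subset\{z\}.\tag{2.6}$$

By Assumption 2.1(a), each vertex of $\Lambda_z$ causes at most $\Delta$ discards at $z$. In either case, at most $2\Delta|X_z|$ test edges are discarded at $z$. In total, this is at most $4\Delta bt$ edges per subspace of type 1 or 2.

**Step 2. A rank condition.** For $j\in B$, identify the edges at $j$ with $\Gamma(j)$. Let $V_j\subset\mathbb R^{\Gamma(j)}$ be spanned by the all-ones vector and the subspaces of type 4 located at $j$. Call $z\in\Gamma(j)$ *free over* $Z\subset\Gamma(j)\setminus\{z\}$ if some $u\in V_j$ satisfies

$$u(z)=1,\qquad|u(i)|\le1/n\quad\text{for all }i\in Z.$$

In any $Z'\subset\Gamma(j)$, at most $\dim V_j$ elements $z$ are free over $Z'\setminus\{z\}$. Indeed, their vectors, restricted to these elements, form a strictly diagonally dominant matrix.

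Put $\gamma:=1/(6\Delta)$, and let $Z'$ contain each element of $\Gamma(j)$ independently with probability $\gamma$. Let $q(z,j)$ be the probability that $z$ is free over $Z'\setminus\{z\}$. This event is independent of the event $z\in Z'$, so

$$\gamma\sum_{z\in\Gamma(j)}q(z,j)\le\dim V_j.$$

Discard the test edges with $q(z,j)\ge1/2$. There are at most $12\Delta\sum_j\dim V_j$ of them. This is at most $12\Delta n$, plus $12\Delta b\le4\Delta bt$ per subspace of type 4.

By (2.4), some test edge $zj$ remains. Fix it and write $\Lambda:=\Lambda_z$.

**Step 3. A random stable set.** Every nonempty subgraph of $G[\Lambda]$ has a vertex of degree at most $2\Delta$. We can therefore orient $G[\Lambda]$ with all out-degrees at most $2\Delta$. Let $\Gamma^+(v)$ denote the set of out-neighbours, and define

$$O(v):=\begin{cases}\Gamma^+(v),&v\in A\cap\Lambda,\\ \Gamma^+(v)\cup(\Gamma(v)\cap\Gamma(j)),&v\in B\cap\Lambda,\\ \Gamma(v)\cap\Lambda,&v\in B\setminus\Lambda.\end{cases}$$

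By (2.5), (2.6) and Assumption 2.1(a), these are subsets of $\Gamma(v)$ of size at most $3\Delta$.

Mark each vertex of $G$ independently with probability $\gamma$, and set

$$\begin{aligned}Z&:=\{i\in\Gamma(j)\setminus\{z\}:\ i\text{ is marked}\},\\ U&:=\{v\in B\setminus\Gamma(z):\ v\text{ is marked and }O(v)\text{ has no marked vertex}\},\\ S&:=\{z\}\cup\{v\in A\cap\Lambda:\ \Gamma(v)\cap U=\emptyset\}.\end{aligned}$$

The set $I:=S\cup U$ is stable and does not contain $j$. By (2.6), $I\cap\Gamma(j)=\{z\}$. Moreover,

$$v\in A\cap\Lambda\text{ is marked and }O(v)\cap U=\emptyset\quad\Longrightarrow\quad v\in S.\tag{2.7}$$

To see this, note that every neighbour $v'\notin O(v)$ of $v$ has $v\in O(v')$, and so lies outside $U$.

**Step 4. Eliminating types 0 to 3.** We claim that the following holds with probability at least $1-1/n$:

$(\ast)$ *If $w$ lies in a subspace of the family of type 0, 1, 2 or 3 and avoids $I$, then $w(ij)=0$ for all $i\in Z$.*

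A *trial* consists of a set $L$ of at least $t/2$ vertices on one side, together with sets $O'(v)\subset\Gamma(v)$ for $v\in L$. We require that $|O'(v)|\le3\Delta$ and that no vertex belongs to more than $\Delta$ of these sets. The trial *succeeds* if some $v\in L$ is marked while $O'(v)$ has no marked vertex.

Each $O'(v)$ meets at most $3\Delta(\Delta-1)$ of the others. Hence at least $t/(6\Delta^2)$ vertices of $L$ have pairwise disjoint sets $O'(v)$. These vertices succeed independently, each with probability at least $\gamma(1-3\Delta\gamma)=1/(12\Delta)$. A trial thus fails with probability at most

$$\exp\big(-t/(72\Delta^3)\big)\le n^{-5b}.$$

Before marking, we attach one trial to each support of a nonzero vector $w$ in the following subspaces.

(a) *Type 0.* By Lemma 2.3, $B(w)$ contains an arc. Obtain $L$ by deleting its at most two vertices in $\Gamma(z)$, and take $O'=O$. No vertex belongs to more than two of the sets. Success puts a vertex of $B(w)$ in $U$.

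(b) *Type 1, 2 or 3, with centre $z'\in\Gamma(j)\setminus\{z\}$.* By (2.6), $z'\notin\Lambda$. Take $L=B(w)\setminus(\Lambda\cup\Gamma(z))$ and $O'=O$. Since $B(w)\subset\Gamma(z')$, (2.5) and Assumption 2.1(a) give $|L|\ge T-3\Delta\ge t/2$. Every member of a set $O(v)$ with $v\in L$ lies in $\Lambda$. It therefore differs from $z'$ and has at most $\Delta$ neighbours in $L$. Success again puts a vertex of $B(w)$ in $U$.

(c) *Type 1, with centre $z$.* Take an arc $L\subset A(w)\cap\Lambda$ from the core, and $O'=O$. By (2.7), success puts a vertex of $A(w)$ in $S$.

(d) *Type 2, with centre $z$ and axis $y$.* Let $L$ consist of $t$ vertices of $A(w)\cap\Lambda$, and take $O'(v)=O(v)\setminus\{y\}$. As $L\subset\Gamma(y)$, every vertex other than $y$ has at most $\Delta$ neighbours in $L$. Suppose that $w(ij)\ne0$ for some $i\in Z$. Then $i\in\Gamma(y)\cap\Gamma(j)\subset O(y)$, because $y\in\Lambda$. Since $i$ is marked, $y\notin U$. In this event, success and (2.7) put a vertex of $A(w)$ in $S$.

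Two cases need no trial. A subspace with centre outside $\Gamma(j)$ vanishes on all edges at $j$. In a subspace of type 3 with centre $z$, only the zero vector avoids $I$. Thus $(\ast)$ holds whenever all trials succeed.

The zero set of a vector in $W$ is determined by a basis of the coordinate functionals on $W$ that vanish on it. Such a basis corresponds to at most $b$ edges, so each subspace has at most $(|E|+1)^b\le n^{2b}$ distinct supports. Since $s\le n^2$, some trial fails with probability at most $n^{2+2b-5b}\le1/n$. This proves the claim.

**Step 5. The contradiction.** As $q(z,j)+1/n<1$, there is a marking for which $(\ast)$ holds and $z$ is not free over $Z$. Apply (2.1) to the resulting stable set $I$. Let $u\in V_j$ be the sum of the vectors $w_k$ of type 4 located at $j$.

These vectors avoid $I$, so $u(z)=0$. For $i\in Z$ we have $\chi_I(ij)=1$, and every other $w_k$ vanishes at $ij$. Hence $|1-u(i)|\le1/n$ on $Z$. The vector $\mathbf 1-u\in V_j$ now shows that $z$ is free over $Z$, a contradiction. ■

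As in [1], the proof examines the edges at one vertex of a graph with few common neighbours. The bound in [1] comes from a rectangle covering argument. Here the stable set is adapted to the lift through $\Lambda_z$, and the linear dependence among the surviving vectors is also used. The estimate in Step 2 is a form of the sampling principle for matroids; see Karger [10].

## 3 Lifts of the discretized Kantorovich ball

To apply Theorem 2.1 in fixed dimension, we need locally sparse graphs whose edges are the closest pairs between two point sets. We obtain them from orthogonality relations.

### 3.1 Orthogonality graphs

We consider two choices of parameters:

$$\text{(a)}\ \ d=3,\quad\alpha=\frac65;\qquad\quad\text{(b)}\ \ d=2h^2+1,\quad\alpha=\frac32-\frac1h,\tag{3.1}$$

where $h$ is an integer with $3\le h\le\ln N$. Below, "large $N$" means larger than an absolute constant.

**Proposition 3.1** *For large $N$ and either choice in (3.1), there are a bipartite graph $G$ with $n\le N/4$ vertices and nonzero vectors $\omega_v\in\mathbb Z^d$, one for each vertex, such that:*

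*(i) $\|\omega_v\|\le N$, and no two vectors on the same side are parallel;*

*(ii) $i\in A$ and $j\in B$ are adjacent if and only if $\langle\omega_i,\omega_j\rangle=0$;*

*(iii) $\sigma_b(G)\ge2N^\alpha/(b\ln N)^{80}$ for every $b\ge1$.*

The proof is given in the appendix.

### 3.2 Euclidean scenario sets

**Theorem 3.1 (Size of lifts of the Kantorovich ball)** *Let $N$ be large. Suppose that either $l\ge5$ and $\alpha=6/5$, or $l\ge3h^4$ and $\alpha=3/2-1/h$ for an integer $3\le h\le\ln N$. There is a set $\Xi^\circ$ of at most $N/2$ points in the unit ball of $\mathbb R^l$ such that the following hold for every $N$-point set $\Xi_N\supset\Xi^\circ$ and every $0<r\le1/30$.*

*(i) For every $b\ge1$,*

$$\min\{\mathrm{xc}_b(\mathcal P_N(r)),\ \mathrm{xc}_b(\mathrm{epi}\,\rho_r)\}\ge\frac{N^\alpha}{(b\ln N)^{80}}.$$

*(ii) Let $r'=(1+N^{-13})r$. If a convex set $K$ and a convex function $\psi$ satisfy $\mathcal P_N(r)\subset K\subset\mathcal P_N(r')$ and $\rho_r\le\psi\le\rho_{r'}$, then*

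$$\min\{\mathrm{xc}_1(K),\ \mathrm{xc}_1(\mathrm{epi}\,\psi)\}\ge\frac{N^\alpha}{(\ln N)^{80}}.$$

**Proof.** Multiplying all lengths by 6, we may work in the ball of radius 6 with $0<r\le1/5$. Take $G$ from Proposition 3.1.

**Step 1. The scenarios.** The symmetric $d\times d$ matrices of trace zero, with the Frobenius norm, form a Euclidean space of dimension $d(d+1)/2-1$. This is 5 in case (a) and $2h^4+3h^2\le3h^4$ in case (b), so we regard it as a subspace of $\mathbb R^l$. Let $\Pi_v=\omega_v\omega_v^T/\|\omega_v\|^2$ and put

$$\xi_i:=\Pi_i-\mathrm{Id}/d\quad(i\in A),\qquad\xi_j:=\mathrm{Id}/d-\Pi_j\quad(j\in B).$$

These points have norm less than one. Let $c_{uv}$ be the cosine of the angle between $\omega_u$ and $\omega_v$, and let $\delta:=\sqrt{2-4/d}$. Then

$$\|\xi_u-\xi_v\|^2=\begin{cases}2(1-c_{uv}^2),&u,v\text{ on the same side},\\ \delta^2+2c_{uv}^2,&u,v\text{ on opposite sides}.\end{cases}$$

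By integrality, each of $c_{uv}^2$ and $1-c_{uv}^2$ is either zero or at least $N^{-4}$. Put $\kappa:=N^{-4}/2$, so that $\kappa<\delta$ and $(\delta+\kappa)^2\le\delta^2+4\kappa$. It follows that:

- distinct points on the same side are at distance at least $\kappa$;
- adjacent points are at distance exactly $\delta$;
- nonadjacent points on opposite sides are at distance at least $\delta+\kappa$.

Fix a unit vector $\mathbf a$. Add a *sink* at $6\mathbf a$ and $\lfloor N/4\rfloor-1\ge N/5$ distinct *sources* $\theta\mathbf a$ with $4\le\theta\le5$. These points and the $\xi_v$ form $\Xi^\circ$.

**Step 2. A distribution for each edge.** Put $\mu:=r/N$. For $e=ij\in E$, start from $p^0$ and move mass $\mu$ from $\xi_i$ to $\xi_j$. Also move a common fraction of the mass of every source to the sink, at total cost $r-\mu\delta$. This is possible because moving all of that mass costs at least $1/5$. The resulting distribution $p^e$ belongs to $\mathcal P_N(r)$.

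**Step 3. An inequality for each stable set.** For a stable set $I$, define

$$\varphi_I(\xi_i):=\kappa\mathbf 1[i\notin I],\qquad\varphi_I(\xi_j):=\delta+\kappa\mathbf 1[j\in I],\qquad\varphi_I(\theta\mathbf a):=\theta-4,$$

where $i\in A$, $j\in B$ and $\theta\mathbf a$ is a source or the sink. On an edge $ij$,

$$\varphi_I(\xi_j)-\varphi_I(\xi_i)=\delta-\kappa\chi_I(ij).$$

The three distance estimates show that $\varphi_I$ is 1-Lipschitz on the points $\xi_v$. It is also 1-Lipschitz on the sources and the sink. These two groups are more than 3 apart and all values lie in $[0,2]$, so $\varphi_I$ is 1-Lipschitz on $\Xi^\circ$. Extend it to $\Xi_N$ by $\varphi_I(\xi)=\min_{\xi'\in\Xi^\circ}\{\varphi_I(\xi')+\|\xi-\xi'\|\}$, which preserves this property.

For $\eta\ge0$, definition (1.2) now gives

$$\langle\varphi_I,p\rangle\le\vartheta_I:=\langle\varphi_I,p^0\rangle+(1+\eta)r\qquad\text{for all }p\in\mathcal P_N((1+\eta)r).\tag{3.2}$$

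Along a move from a source to the sink, $\varphi_I$ increases by exactly the distance travelled. Consequently,

$$\vartheta_I-\langle\varphi_I,p^e\rangle=\eta r+\mu\kappa\chi_I(e)=\mu\kappa\big(\chi_I(e)+2\eta N^5\big).\tag{3.3}$$

**Step 4. Conclusion.** For (i), take $\eta=0$, $K=\mathcal P_N(r)$ and $\psi=\rho_r$. For (ii), take $b=1$ and $\eta=N^{-13}$, so that $2\eta N^5\le n^{-8}$.

The points $p^e$ lie in $K$, and the inequalities (3.2) hold on $K$. Likewise, the points $(\varphi_I,\vartheta_I)$ lie in $\mathrm{epi}\,\psi$, and the functions $(u,\vartheta)\mapsto\vartheta-\langle u,p^e\rangle$ are nonnegative there. By (3.3) and Lemma 2.1, a $b$-lift of size $s$ of either set satisfies $s+1\ge\sigma_b(G)$. Neither set is an affine subspace, so $s\ge1$ and $s\ge\sigma_b(G)/2$. Proposition 3.1(iii) completes the proof. ■

The free scenarios can be used to cover the support. If the support is the unit ball in fixed dimension, we can thus arrange that the covering radius $\beta_N$ of [4] has the optimal order $N^{-1/l}$.

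For linear lifts, the bound does not depend on exact coincidences among distances. If all distances change by factors between $(1+N^{-14})^{-1}$ and $1+N^{-14}$, the new ball is sandwiched as in part (ii). The bound therefore holds on an open set of configurations.

Part (ii) also rules out linear approximations of relative accuracy $\eta$ and size $N(\log(N/\eta))^{O(1)}$ for general scenario sets in $\mathbb R^5$. By contrast, an $N$-dimensional Euclidean ball, which underlies the modified $\chi^2$ ambiguity set of [4], has approximations of size $O(N\log(1/\eta))$; see [2].

### 3.3 Sharpness and stable set polytopes

**Corollary 3.1 (Bipartite stable set polytopes)** *There are an absolute constant $C$ and arbitrarily large bipartite graphs $G$ such that, with $n$ the number of vertices,*

$$\mathrm{xc}_b(\mathrm{STAB}(G))\ge\frac{n^{3/2}}{(b\ln n)^C}\qquad\text{for every }b\ge1.$$

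*Here $\mathrm{STAB}(G)$ is the convex hull of the indicator vectors of the stable sets.*

**Proof.** Use case (b) of Proposition 3.1 with $h=\lfloor\ln N\rfloor$. Its construction has $n=2\lfloor N/8\rfloor$, and $N^{-1/h}\ge e^{-2}$. The value of $1-x_i-x_j$ at the indicator vector of $I$ is $\chi_I(ij)$, so Lemma 2.1(i) applies. ■

The next example gives Kantorovich balls, for a non-Euclidean metric, on which the exponent $3/2$ is exact.

**Example 3.1** Let $G$ be as in Corollary 3.1. Assumption 2.1(a), which holds with $\Delta=O(\ln^2n)$, gives $\sum_{j\in B}\binom{|\Gamma(j)|}2\le\Delta\binom n2$. Hence $|E|=O(n^{3/2}\ln n)$.

Take the vertices as scenarios, with the metric $\min\{\mathrm{dist}_G,3\}$ and the uniform nominal distribution. This is the shortest path metric after adding a hub joined to every vertex by an edge of length $3/2$. Flows on this network describe the ball with $2|E|+3n+1$ inequalities.

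For $0<r\le1/n$, obtain $p^e$ by moving mass $r$ along $e$ from $A$ to $B$. Define $\varphi_I$ on the vertices as above, with $\delta=\kappa=1$. It is 1-Lipschitz, and $r-\langle\varphi_I,p^e-p^0\rangle=r\chi_I(e)$. By Lemma 2.1, the extension complexity of the ball is $n^{3/2}$ up to powers of $\ln n$. The flow formulation is thus nearly optimal, even among lifts by cones of bounded dimension.

For general scenario sets, a gap remains between the exponent $3/2$ proved here and the exponent 2 of (1.2). Our results also leave open the dimensions 2, 3 and 4, typical samples from a fixed density, and semidefinite lifts with large blocks.

## Appendix

**Proof of Proposition 3.1.** Set $h=2$ in case (a). In both cases, put

$$\lambda:=\lceil6\ln N\rceil,\qquad\Delta:=16h\lambda.$$

Note that $2^{-\lambda}\le N^{-4}$. We use the Chernoff bounds [11, Chapter 4]: for a sum $Y$ of independent indicators,

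$$\mathbb P(Y\ge x)\le2^{-x}\quad\text{if }x\ge6\,\mathbb EY,\qquad\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}.\tag{A.1}$$

**Step 1. A criterion for local sparsity.** Consider the following property.

(R) *For every set $X$ of at most $M$ vertices on one side, at most $\lambda|X|$ vertices have $h$ or more neighbours in $X$.*

We claim that (R) implies Assumption 2.1(b). Otherwise, repeatedly deleting vertices of degree at most $\Delta$ from a violating set leaves a nonempty subgraph with all degrees above $\Delta$. Let its sides be $X$ and $X'$, with $|X|\le|X'|$.

Sample each vertex of $X$ independently with probability $1/(4\lambda)$. For a vertex of $X'$, the number of sampled neighbours has mean at least $4h\ge8$ and variance at most its mean. By Chebyshev's inequality, it is at least $h$ with probability at least $1/2$. The expected number of such vertices is therefore at least $|X'|/2$. By (R), it is at most $|X|/4$. This contradiction proves the claim.

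In both constructions below, there are at most $2N^{2m}$ candidate sets $X$ of each size $m\le M$. For each of them, the count in (R) is, possibly after conditioning, a sum of independent indicators with mean at most $|X|$. By (A.1), property (R) then fails with probability at most $\sum_{m\ge1}2N^{-2m}=o(1)$.

**Step 2. Case (a).** Let $g:=\lfloor(N/24)^{2/5}\rfloor$. We start from the point-line configuration of Elekes [5]. It consists of:

- the $g^3$ lines $y=ax+c$, with integers $0\le a<g$ and $0\le c<g^2$;
- the $2g^3$ integer points $(x,y)$, with $0\le x<g$ and $0\le y<2g^2$.

Each line contains $g$ of these points. Keep every line and every point independently with probability $g^{-1/2}$. Let $G$ be the incidence graph, with the retained lines as $A$ and the retained points as $B$. The vectors $(a,-1,c)$ and $(x,y,1)$ satisfy (i) and (ii). Two distinct vertices have at most one common neighbour.

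Put $M:=\lfloor\sqrt g/2\rfloor$. For a set $X$ on one side of the full configuration, at most $|X|^2/2$ vertices have two neighbours in $X$. If $|X|\le M$, the expected number of these that are retained is at most $|X|$. Thus (R) holds with probability $1-o(1)$.

By (A.1), with probability $1-o(1)$, at least $g^{5/2}/2$ lines are retained and every line contains at least $M$ retained points. By Markov's inequality, $n\le6g^{5/2}\le N/4$ with probability at least $1/2$. Some outcome therefore satisfies Assumption 2.1, with $n\le N/4$ and

$$n_0M=\Omega(N^{6/5}).\tag{A.2}$$

**Step 3. Case (b).** Put

$$m:=\lfloor N/8\rfloor,\quad k:=h^2,\quad Q:=\lceil m^{1/h}\rceil,\quad q:=\lceil\sqrt m\rceil,\quad R:=2kQq,\quad M:=\Big\lfloor\frac m{2R}\Big\rfloor.$$

Then $R\le8h^2m^{1/2+1/h}$ and $M/q\le1/Q$.

An affine subspace of dimension $\nu$ contains at most $Q^\nu$ points of $\{0,\dots,Q-1\}^k$, because some $\nu$ coordinates determine the others. We can therefore choose $u_1,\dots,u_m$ in this grid, one at a time, so that any $h$ or fewer are linearly independent. Indeed, each choice must avoid at most $m^{h-1}$ subspaces of dimension at most $h-1$. These contain at most $(mQ)^{h-1}\le Q^{h^2-1}<Q^k$ grid points.

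Let $A$ and $B$ be disjoint copies of $\{1,\dots,m\}$. For $i\in A$ and $j\in B$, independently choose $x_i$ and $y_j$ uniformly from $\{0,\dots,q-1\}^k$, and $\tau_j$ uniformly from $\{0,\dots,R-1\}$. Set

$$\omega_i:=(u_i,x_i,-1),\qquad\omega_j:=(y_j,u_j,\tau_j).$$

These vectors satisfy (i), since the $u_i$ are pairwise independent and $\sqrt{2k+1}\,R\le N$ for large $N$. Define $G$ by (ii), so that

$$ij\in E\quad\Longleftrightarrow\quad\langle u_i,y_j\rangle+\langle x_i,u_j\rangle=\tau_j.\tag{A.3}$$

The sum in (A.3) lies in $\{0,\dots,R-1\}$. Hence the degree of each $i\in A$ is binomial with mean $m/R\ge m^{1/6}/(8\ln^2N)$. With probability $1-o(1)$, all these degrees are at least $M$.

Condition on the random data of either side. The neighbourhoods of the vertices on the other side are then independent. For such a vertex, adjacency to $\nu\le h$ specified vertices imposes $\nu$ independent linear equations on its vector $x_i$, or on $y_j$ once $\tau_j$ is fixed. It therefore has probability at most $q^{-\nu}$.

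For $\nu=2$, the expected number of common neighbours of two vertices is at most $m/q^2\le1$. By (A.1) and a union bound, Assumption 2.1(a) holds with probability $1-o(1)$. For $\nu=h$ and $1\le|X|\le M$, the count in (R) has mean at most $m(|X|/q)^h\le mQ^{-h}\le1$. Thus (R) also holds with probability $1-o(1)$.

Some outcome therefore satisfies Assumption 2.1, with $n=2m$, $n_0=m$ and

$$n_0M=\Omega(N^{3/2-1/h}/h^2).\tag{A.4}$$

All these estimates are uniform in $3\le h\le\ln N$.

**Step 4. Application of Theorem 2.1.** In both cases, $\Delta=O(\ln^2N)$ and $t=O(b\ln^7N)$. The denominator in (2.3) is thus $O(b^{22}\ln^{73}N)$. Since $\alpha\ge7/6$, the term $12\Delta n$ is negligible against (A.2) and (A.4). We obtain

$$\sigma_b(G)=\Omega\Big(\frac{N^\alpha}{b^{22}\ln^{75}N}\Big)$$

with an absolute implied constant. This gives (iii) for large $N$. ■
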